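\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\done}{\hfill$\square$}
\title{Harmonization and the Mean Scanner:\\ Sharp Limits for Invariant Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst scanner bound asserts that a site-invariant predictor has no more label information than the least informative site. We show that it is false under its stated hypotheses, and we find the sharp replacement. For balanced labels we determine the exact ceiling for any number of classes and sites and any amount of site leakage. For two classes and perfect invariance, it is obtained by converting each site's information to an accuracy and averaging. For every finite label distribution we find the smallest power mean that can replace the minimum. Our bounds extend to penalized invariance and to labels correlated with the site. The minimum reappears as one endpoint of a sharp trade-off curve.
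\end{abstract}

A multi-site imaging study pools scans of unequal quality. To keep a predictor from relying on the origin of a scan, it is common to pass the image $X$ through a representation $Z$ that carries little information about the site $S$, and to predict the label $Y$ from $Z$ \cite{ganin,moyer20}. We would like to know how much label information can survive this step, given how much each site supplies.

Moyer and Golland \cite[Proposition 1]{mg} proposed an answer: if $I(Z;S)=I(Y;S)=0$, then every prediction $\hat Y$ made from $Z$ satisfies
\begin{equation}\label{mg}
I(Y;\hat Y)\le \min_s I(Y;X\mid S=s).
\end{equation}
They conjectured a similar bound when $Y$ and $S$ are correlated. Their proof, however, uses $I(Z;S\mid Y)=0$. This is a different notion of invariance (see e.g.\ \cite{hamman}), and we will see that \eqref{mg} fails without it. The chain rule, as used for fair representations in \cite{zamani}, gives only the arithmetic mean over sites:
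\begin{equation}\label{old}
I(Y;Z)\le I(Y;X\mid S)+I(Z;S).
\end{equation}
Kolchinsky \cite{kolchinsky} studies the constraint $I(Z;S\mid Y)\le\varepsilon$. In terms of the per-site informations, his bounds are the minimum at $\varepsilon=0$ and the arithmetic mean otherwise. The classification limits of Zhao et al.\ \cite{zhao} concern noiseless labels.

In this paper we find the exact ceiling between \eqref{mg} and \eqref{old} (Proposition 1) and give explicit forms of it (Proposition 2). We then remove the invariance hypothesis from the explicit forms (Proposition 3), interpolate down to the minimum (Proposition 4), and treat correlated labels (Proposition 5).

The closest earlier inequalities concern noisy channels. Take uniform labels, perfect invariance, and two sites, one of which outputs pure noise. This case of Proposition 1 is Mrs.\ Gerber's Lemma \cite{wz} for two classes, and the Potts channel inequality of Gu and Polyanskiy \cite[Theorem 3]{gp} for more. Those results mix one arbitrary posterior with the uniform distribution. Here all the posteriors are arbitrary, and the mixing weights may depend on $Z$. We also draw on extremal properties of symmetric channels \cite{glm,si1,si2,rw}, credited where they are used.

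\section{Invariant Representations and Per-Site Information}

Let $(Y,S)\to X\to Z\to\hat Y$ be a Markov chain. The label takes finitely many values (at least two), and there are $k$ sites with probabilities $\pi_s>0$. An encoder that is told the site is covered by including $S$ in $X$. Since $I(Y;\hat Y)\le I(Y;Z)$, with equality when $\hat Y$ is the posterior, we state our bounds for $Z$. Logarithms are natural, $h$ and $d(\cdot\|\cdot)$ are the binary entropy and divergence, and $\bar u=\sum_s\pi_su_s$.

Let $\rho$ be the label distribution, taken to have full support. Put $p=\min_y\rho(y)$ and $m=1/p\ge2$, so that $m$ is the number of classes when labels are balanced. For a joint law $P$ of the label and an observation $O$, write $J(P)=\E_P D(P_{Y|O}\|\rho)\in[0,\log m]$. The information at site $s$ is
\[
I_s=J(P_{YX|s})=I(Y;X\mid S=s)+D(P_{Y|s}\|\rho),\qquad \mathbf I=(I_1,\dots,I_k).
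\]
The last divergence vanishes when $Y$ and $S$ are independent. \emph{None of our upper bounds assumes this independence.}

Write $P_s=P_{YZ|s}$, $Q=\sum_s\pi_sP_s$, $J_s=J(P_s)$, and $\ell=I(Y,Z;S)=\sum_s\pi_sD(P_s\|Q)$. Data processing and the chain rule give
\begin{equation}\label{id}
J_s\le I_s,\qquad J(Q)-I(Z;S)=\bar J-\ell .
\end{equation}
We use $\rho=P_Y$ only to identify $J(Q)$ with $I(Y;Z)$ and $\bar J$ with $I(Y;Z,S)$. The bounds on $J(Q)$ and $\bar J$ hold for any reference $\rho$ of full support.

In the proofs $Z$ is finite. This loses nothing: $I(Y;Z)$ and $I(Y;Z,S)$ are suprema over finite quantizations of $Z$, and quantizing increases neither $I(Z;S)$ nor $\ell$.

\textbf{Counterexample to \eqref{mg}:} Let $Y$ be a fair bit, independent of two equally likely sites. The first scanner outputs $Y$ and the second outputs an independent fair bit. Let $\hat Y=Z=X$. The output is a fair bit at both sites, so $I(Z;S)=0$. It is correct with probability $3/4$, so $I(Y;\hat Y)=\log2-h(1/4)>0=\min_sI_s$. The step of \cite{mg} that fails is the replacement of $p(z|y,s)$ by $p(z|y)$.

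This example suggests measuring scanners by accuracy. A \emph{symmetric scanner} of accuracy $a$ reports the true label with probability $a$, and otherwise a uniformly chosen wrong label. For balanced labels its information is
\[
c(a)=d(a\|p),\qquad p\le a\le1.
\]
For any $\rho$, this formula defines a strictly convex increasing bijection onto $[0,\log m]$. We call $c^{-1}(I_s)$ the \emph{equivalent accuracy} of site $s$. We will use
\[
\lambda_a=c'(a)=\log\frac{a(1-p)}{p(1-a)},\qquad \Lambda(\lambda)=1-p+pe^\lambda,\qquad \gamma_a=\log\Lambda(\lambda_a)=\log\frac{1-p}{1-a},
\]
for which $c(a)=a\lambda_a-\gamma_a$. For $\alpha>0$ define the following functions on $[0,\log m]$, by continuity at the right endpoint:
\[
V(c(a))=a(1-a)\lambda_a^2=\frac{c'(a)^2}{c''(a)},\qquad N_\alpha(c(a))=\frac{\Lambda(\alpha\lambda_a)^{1/\alpha}}{\Lambda(\lambda_a)}.
\]

For uniform $\rho$, the norm bound in the next lemma is due to Sakai and Iwata \cite{si1}. Reeb and Wolf \cite{rw} found the same extremal family for the variance. Our proof, which covers every $\rho$, is an interpolation argument of the classical kind in \cite{ks}.

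\textbf{Lemma 1:} Let $q$ be a distribution on labels, $L=q/\rho$ and $D=D(q\|\rho)$. For every $\alpha>0$,
\[
\Var_q(\log L)\le V(D),\qquad \|L\|_\alpha:=(\E_\rho L^\alpha)^{1/\alpha}\le N_\alpha(D).
\]

\textbf{Proof:} Write $D=c(a)$. If $a=p$ then $q=\rho$, and if $a=1$ then $q$ is a point mass at a least likely label. Both give equality, so let $p<a<1$. Put $x_0=(1-a)/(1-p)$ and $x_1=a/p$.

Consider the test that accepts a given label $y$ with probability $p/\rho(y)$ and rejects all others. It accepts with probability $p$ under $\rho$ and $pL(y)$ under $q$. By data processing $d(pL(y)\|p)\le c(a)$. Hence $L\le x_1$.

Let $f(x)$ be $x\log^2x$, or $x^\alpha$ with $\alpha\ne1$ (the case $\alpha=1$ is trivial). Then $xf''(x)$ is strictly increasing. Since $x\log x$ is strictly convex, we can choose coefficients so that
\[
\varphi(x)=f(x)-b_0-b_1x-b_2x\log x
\]
satisfies $\varphi(x_0)=\varphi'(x_0)=\varphi(x_1)=0$. By Rolle's theorem $\varphi''$ vanishes at some $x_*\in(x_0,x_1)$. As $x\varphi''(x)$ increases, $\varphi$ is concave on $[0,x_*]$ and convex on $[x_*,x_1]$. Thus $\varphi\le0$ on $[0,x_1]$.

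The law with mass $p$ at $x_1$ and $1-p$ at $x_0$ gives $1$, $x$ and $x\log x$ the same expectations as the law of $L$ under $\rho$. Therefore $\E_\rho f(L)\le pf(x_1)+(1-p)f(x_0)$. The two choices of $f$ give the two claims. \done

The variance bound strengthens the usual convexity of information.

\textbf{Lemma 2:} Let $g$ and $W\ge V$ be continuous on $[0,\log m]$, with $g'>0$ and $g''=-g'/W$ in the interior. Then $g(D(q\|\rho))$ is convex in $q$. If $W$ is concave, then $g(J(P))$ is convex on each set of joint laws with a fixed $Z$-marginal.

\textbf{Proof:} Move along a segment of such laws, so that each posterior $q_z$ has constant velocity $\dot q_z$. Let $D_z=D(q_z\|\rho)$ and $j=\E D_Z$. Inside the segment the supports are constant, and $\sum_y\dot q_z(y)=0$ gives
\[
j'=\E\sum_y\dot q_Z(y)\Big(\log\frac{q_Z(y)}{\rho(y)}-D_Z\Big),\qquad j''=\E\sum_y\frac{\dot q_Z(y)^2}{q_Z(y)}.
\]
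By Cauchy--Schwarz and Lemma 1, $(j')^2\le j''\,\E W(D_Z)\le j''W(j)$. The last step holds if $Z$ is constant, which is the first claim's setting, or if $W$ is concave. So
\[
(g\circ j)''=g'(j)\big(j''-(j')^2/W(j)\big)\ge0\qquad\text{wherever }0<j<\log m.
\]
If the convex function $j$ reaches $\log m$ inside the segment, it is constant. If it vanishes somewhere, its zeros form an interval. There $g\circ j$ is minimal, and it is continuous and convex on either side, so it is convex throughout. \done

\subsection{The Exact Ceiling}

Let $T$ be a finite random variable, jointly distributed with $S$, and let $A\in[p,1]$ be a function of $(S,T)$. One may think of $T$ as a visible quality grade and $A$ as an accuracy. Define
\[
B_\delta(\mathbf I)=\max\Big\{\E\,c\big(\E[A\mid T]\big)\ :\ I(T;S)\le\delta,\ \ \E[c(A)\mid S=s]\le I_s\text{ for all }s\Big\}.
\]
The marginal of $S$, the constraints and the objective are determined by the averages over $t$ of $2k+1$ continuous functions of $(P_{S|t},A(\cdot,t))$. By Carath\'eodory's theorem the maximum exists and $2k+2$ values of $T$ suffice. The size of this problem does not depend on the images or the number of classes.

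\textbf{Proposition 1:} If $I(Z;S)\le\delta$, then $I(Y;Z)\le B_\delta(\mathbf I)$. For every integer $m\ge2$, every $\pi$, every $\mathbf I\in[0,\log m]^k$ and every $\delta\ge0$, equality is attained with $Y$ uniform and independent of $S$.

\textbf{Proof:} Take $T=Z$ and $A(s,z)=c^{-1}(D(P_{Y|z,s}\|\rho))$. Then $\E[c(A)\mid S=s]=J_s\le I_s$. Lemma 2 applies to $g=c^{-1}$ with $W=V$. Since $P_{Y|z}=\sum_sP(s|z)P_{Y|z,s}$, it gives
\[
D(P_{Y|z}\|\rho)\le c(\E[A\mid Z=z]).
\]
Averaging over $z$ proves the bound.

Conversely, take a maximizing $(T,A)$ and a uniform $Y$ independent of $(S,T)$. Let $Y'$ be the output of a symmetric scanner of accuracy $A$, and let $Z=(T,Y')$. Then $Y'$ is uniform and independent of $(S,T)$, so
\[
I(Z;S)=I(T;S),\qquad J_s=\E[c(A)\mid S=s],\qquad I(Y;Z)=\E\,c(\E[A\mid T]).
\]
Let $X$ consist of $Z$ and a copy of $Y$ that is erased with a site-dependent probability. This padding, which the encoder discards, raises the information at site $s$ to exactly $I_s$ for a suitable erasure probability. \done

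\subsection{The Mean Scanner}

Two kinds of mean make the ceiling explicit:
\[
C(\mathbf I)=c\Big(\sum_s\pi_s\,c^{-1}(I_s)\Big),\qquad M_r(\mathbf I)=\Big(\sum_s\pi_sI_s^r\Big)^{1/r}.
\]
Under the hypotheses of \cite{mg}, the claim \eqref{mg} is the power mean with $r=-\infty$, and \eqref{old} is the one with $r=1$.

\textbf{Proposition 2:} Suppose that $I(Z;S)=0$.

(a) If $m=2$, or if every $I_s\ge1$, then $I(Y;Z)\le C(\mathbf I)$. For balanced labels, symmetric scanners attain equality with $\hat Y=Z=X$.

(b) For every label distribution and every $\mathbf I$,
\[
I(Y;Z)\le M_r(\mathbf I),\qquad r=1-\frac1\kappa,\qquad \kappa=\sup_{p<a<1}\frac{a(1-a)\lambda_a^2}{c(a)}.
\]
For each label distribution every smaller exponent fails, even with two equally likely sites independent of $Y$.

\textbf{Proof:} Call a continuous function $f$ on $[0,\log m]$, smooth in the interior, \emph{S-shaped} if it is strictly convex up to some point (possibly $0$) and concave afterwards. We use the following \emph{tangent test}: if the tangent at an interior point $u$ is at least $f(0)$ at $0$, then $u$ lies in the concave part and the tangent dominates $f$ everywhere. Indeed, strict convexity excludes the convex part. The tangent then dominates on the concave part, and so at both ends of the convex part.

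(a) Differentiating with respect to $u=c(a)$,
\[
V'(u)=2+(1-2a)\lambda_a,\qquad \lambda_aV''(u)=\frac1a-\frac1{1-a}-2\lambda_a.
\]
The last expression strictly decreases in $a$, so $V$ is S-shaped. If $m=2$ it starts at zero, so $V$ is concave, and we take $g=c^{-1}$ and $W=V$.

In the other case we may assume $\log m>1$, since the claim is trivial if every $I_s=\log m$. Let $c(a)=1$. Then $1\le a\log(a/p)$, so $p\le ae^{-1/a}\le a^2/e$, and
\[
\gamma_a\ge\int_p^a(1+x)\,dx\ge a+a^2\Big(\frac12-\frac1e-\frac1{2e^2}\Big)>a.
\]
Using $a\lambda_a=1+\gamma_a$,
\[
V(1)-V'(1)=(1+\gamma_a)\Big(1+\frac{(1-a)\gamma_a}{a}\Big)-2>(1+a)(2-a)-2>0=V(0).
\]
Let $W$ be the tangent to $V$ at $1$ on $[0,1]$, and $V$ itself on $[1,\log m]$. By the tangent test, $W$ is concave and $W\ge V$. It is positive on $[0,1]$, so solving $g''=-g'/W$ extends $g=c^{-1}$ from $[1,\log m]$ to the whole interval.

In both cases the laws $P_s$ share their $Z$-marginal, and Lemma 2 gives
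\begin{equation}\label{jensen}
g(J(Q))\le\sum_s\pi_sg(J_s)\le\sum_s\pi_sg(I_s).
\end{equation}
The right side is $g(C(\mathbf I))$, which proves the bound. For equality, take $T$ constant and $A=c^{-1}(I_S)$ in Proposition 1.

(b) We have $\kappa=\sup_uV(u)/u$, which is finite and at least $V'(0)=2$. Lemma 2 with $W(u)=\kappa u$ and $g(u)=u^r$ gives \eqref{jensen}, and hence the bound.

For sharpness, let $q_a$ put mass $a$ on a fixed least likely label and spread the rest proportionally to $\rho$. Then $q_a$ is affine in $a$ and $D(q_a\|\rho)=c(a)$. Fix $a_1,a_2\in(p,1)$ and equal site weights. For small $\eta$, let $X=Z$ be Bernoulli$(\eta)$, independent of $S$, and set
\[
P_{Y|Z=1,s}=q_{a_s},\qquad P_{Y|Z=0,s}=\frac{\rho-\eta q_{a_s}}{1-\eta}.
\]
The label has law $\rho$ at both sites. Moreover $I_s=\eta c(a_s)+O(\eta^2)$ and $I(Y;Z)=\eta c(\bar a)+O(\eta^2)$. If an exponent $r'>0$ is valid, letting $\eta\to0$ shows that $c^{r'}$ is convex. This means $cc''\ge(1-r')(c')^2$, so $r'\ge1-1/\kappa$. Nonpositive exponents fail as well, since power means increase with the exponent. \done

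For balanced binary labels $V$ is concave, so $\kappa=2$. The best power mean bound is then
\[
\sqrt{I(Y;\hat Y)}\le\sum_s\pi_s\sqrt{I_s}.
\]
Both means in Proposition 2 lie strictly below the arithmetic mean unless all the $I_s$ coincide.

\subsection{Penalized Invariance}

In practice invariance is encouraged by a penalty, and $I(Z;S)$ stays positive. We now show that each nat of site information adds at most one nat to the explicit bounds.

\textbf{Proposition 3:} Let $Z$ be any representation.

(a) If $m=2$, or if every equivalent accuracy is at least $1-e^{-2}(1-p)$, then
\[
I(Y;Z)\le C(\mathbf I)+I(Z;S).
\]

(b) For every label distribution and every $\mathbf I$,
\[
I(Y;Z)\le M_r(\mathbf I)+I(Z;S),\qquad r=1-\frac1{3+\log m}.
\]
For balanced labels this fails with any exponent below $1-1/(1+\log m)$.

The proof uses the variational formula behind Gallager's error exponent. The shape of $N_\alpha$ was studied in \cite{glm} for two classes and in \cite{si2} for uniform $\rho$. We derive what we need directly.

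\textbf{Proof:} Let $P\ll Q$ and $L_z=Q_{Y|z}/\rho$. Two applications of the Gibbs variational inequality give
\begin{align*}
\E_{P_{Y|z}}\log L_z&\le\tfrac1\alpha D(P_{Y|z}\|\rho)+\log\|L_z\|_\alpha,\\
\E_P\log\|L_Z\|_\alpha&\le D(P_Z\|Q_Z)+\log\E_Q\|L_Z\|_\alpha.
\end{align*}
Since $D(P\|Q)=D(P_Z\|Q_Z)+J(P)-\E_P\log L_Z(Y)$, we obtain
\begin{equation}\label{gibbs}
D(P\|Q)\ge(1-1/\alpha)J(P)-\log\E_Q\|L_Z\|_\alpha\qquad(\alpha>0).
\end{equation}

(a) Put $a^\circ=1/2$ if $m=2$, and $a^\circ=1-e^{-2}(1-p)$ otherwise. Let $a,b\in(p,1)$ be distinct and at least $a^\circ$, and put $\alpha=\lambda_a/\lambda_b$. Steps 1 and 2 show that $N_\alpha$ lies below its tangent at $c(b)$.

\emph{Step 1: shape.} Let $R(x)=\int_0^1e^{vx}dv=(e^x-1)/x$, $\psi=(\log R)'$ and $\sigma=(\log\Lambda)'$. Parametrize $u=c(\sigma(\lambda))$ by $\lambda>0$. Then $du/d\lambda=\lambda\sigma(1-\sigma)$ and $d\log N_\alpha/d\lambda=\sigma(\alpha\lambda)-\sigma(\lambda)$, which give
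\begin{equation}\label{slope}
N_\alpha'(u)=(\alpha-1)\,\Lambda(\alpha\lambda)^{1/\alpha-1}R((\alpha-1)\lambda).
\end{equation}
Differentiating again, $N_\alpha''$ has the sign of $\psi((\alpha-1)\lambda)-\sigma(\alpha\lambda)$. This is also the sign of
\[
\logit\psi((\alpha-1)\lambda)-\alpha\lambda+\log(m-1).
\]
The numbers $\psi(x)$ and $\psi'(x)$ are the mean and variance of a law on $[0,1]$, so $0\le(\logit\psi)'\le1$. Also $\psi(0)=1/2$. The displayed expression therefore decreases strictly from $\log(m-1)$. Thus $N_\alpha$ is S-shaped, and it is concave if $m=2$.

\emph{Step 2: the tangent test for $m>2$.} Let $t=\lambda_b-\lambda_a$ and $\theta_a=1-\gamma_a/\lambda_a\in(0,1)$, and define $\theta_b$ likewise. We have
\[
\frac{\Lambda(\lambda_a)}{\Lambda(\lambda_b)}=1-b+be^{-t},\qquad \frac{c(b)}{\lambda_b}=b-1+\theta_b,\qquad \Lambda(\lambda_a)^{1/\alpha-1}=e^{(1-\theta_a)t}.
\]
By \eqref{slope}, the value of the tangent at $0$ is
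\[
N_\alpha(c(b))-c(b)N_\alpha'(c(b))=e^{-\theta_at}(1-\theta_b+\theta_be^t).
\]
We must show that this is at least $N_\alpha(0)=1$. Note that $\theta_a\lambda_a=\log(a/p)$ increases with $a$, and that $(1-\theta_a)\lambda_a=\gamma_a\ge2$ for $a\ge a^\circ$.

If $t>0$, then, since $\psi\ge1/2$ on $[0,\infty)$,
\[
\frac{\theta_a}{\theta_b}\le1+\frac t{\lambda_a}\le e^{(1-\theta_a)t/2}\le\frac{R(t)}{R(\theta_at)}.
\]
This rearranges to $e^{\theta_at}-1\le\theta_b(e^t-1)$, as required. If $t=-x<0$, the required inequality follows from
\[
-\log(1-\theta_b+\theta_be^{-x})\le\frac{\theta_bx}{1+(1-\theta_b)x/2}\le\frac{\theta_bx}{1+x/\lambda_b}\le\theta_ax.
\]
For the first of these, fix $\theta_b$ and note that both sides vanish at $x=0$. Their derivatives satisfy
\[
\frac{\theta_b}{1+(1-\theta_b)(e^x-1)}\le\frac{\theta_b}{(1+(1-\theta_b)x/2)^2},
\]
because $e^x-1\ge x+x^2/2$.

\emph{Step 3: averaging.} Put $U_s=\max\{J_s,c(a^\circ)\}\le I_s$. We claim that
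\begin{equation}\label{gap}
\ell\ge\bar U-C(\mathbf U).
\end{equation}
With $\rho$ and $\pi$ fixed, both sides are continuous in the laws $P_s$. We may thus assume that $J(Q)$ and all the $J_s$ lie in $(0,\log m)$. Let $a_s=c^{-1}(U_s)$ and $b=\max\{c^{-1}(J(Q)),a^\circ\}$. Consider a site with $a=a_s\ne b$, and take $\alpha$ as above.

By Lemma 1 and the tangent bound, $\E_Q\|L_Z\|_\alpha$ is at most the value of the tangent at $J(Q)$. If $a>b$, then $J_s=c(a)$, $J(Q)\le c(b)$, and the tangent has positive slope. If $a<b$, then $J(Q)=c(b)$, $J_s\le c(a)$, and $1-1/\alpha<0$. In either case \eqref{gibbs} gives
\[
D(P_s\|Q)\ge(1-1/\alpha)c(a)-\log N_\alpha(c(b))=c(a)-c(b)-\lambda_b(a-b).
\]
The resulting bound is trivial when $a_s=b$. Averaging it over sites and using $c(b)+\lambda_b(\bar a-b)\le c(\bar a)$ proves \eqref{gap}. Finally, by \eqref{id},
\[
J(Q)-I(Z;S)\le\bar U-\ell\le C(\mathbf U)\le C(\mathbf I).
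\]

(b) Put $\nu=2+\log m$, so that $r=\nu/(\nu+1)$. We use the standard estimate
\[
x\log^2x\le(2+\max\{\log x,0\})(x\log x-x+1).
\]
On $[0,1]$ the difference of the two sides is convex with a double zero at $1$. For $x\ge1$ the estimate reduces to $(x+1)\log x\ge2(x-1)$. As $q/\rho\le m$, it follows that $\E_q\log^2(q/\rho)\le\nu D(q\|\rho)$ for every $q$.

Fix $q\ne\rho$, with $L$ and $D$ as in Lemma 1. For $t>0$ let $q_t\propto\rho L^t$ and $D_t=D(q_t\|\rho)>0$. Then
\[
\frac d{dt}\log\|L\|_t=\frac{D_t}{t^2},\qquad tD_t'=\Var_{q_t}\Big(\log\frac{q_t}\rho\Big)\le\nu D_t-D_t^2.
\]
The second relation says that $t^\nu(1/D_t-1/\nu)$ is nondecreasing. Put $G(t)=1+D(t^\nu-1)/\nu>0$. Comparing with $t=1$ gives, for $t\ge1$,
\[
\frac{D_t}{t^2}\le\frac{Dt^{\nu-2}}{G(t)}\le(\log G)'(t).
\]
Both inequalities reverse for $t\le1$. Since $\|L\|_1=G(1)=1$, integration gives $\|L\|_\alpha\le G(\alpha)$ for all $\alpha>0$. This also holds for $q=\rho$.

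Insert this bound into \eqref{gibbs} and use $\log x\le x-1$:
\[
J_s-D(P_s\|Q)\le\inf_{\alpha>0}\Big(\frac{J_s}\alpha+\frac{\alpha^\nu-1}\nu J(Q)\Big)=\frac{J_s^rJ(Q)^{1-r}-(1-r)J(Q)}r.
\]
Averaging and applying $x^ry^{1-r}\le rx+(1-r)y$ yields
\begin{equation}\label{gap2}
\bar J-\ell\le M_r(\mathbf J).
\end{equation}
The bound now follows from \eqref{id}.

For the last claim, let a site of weight $w$ reveal a uniform label with probability $\eta$ and erase it otherwise. Let the other site always erase, and take $Z=X$. Then, for $r'>0$,
\[
I(Y;Z)=w\eta\log m,\qquad I(Z;S)=w\eta\log(1/w)+O(\eta^2),\qquad M_{r'}(\mathbf I)=w^{1/r'}\eta\log m.
\]
A valid exponent must satisfy $w(1+\log w/\log m)\le w^{1/r'}$ for all $w<1$. Comparing derivatives at $w=1$ gives $1/r'\le1+1/\log m$. \done

For balanced labels under the conditions of (a), $C(\mathbf I)$ is therefore the largest possible value of the training objective $I(Y;Z)-\beta I(Z;S)$, for every $\beta\ge1$. When $m\ge3$, equivalent accuracies of $91\%$ meet those conditions.

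\subsection{From the Mean Scanner to the Worst}

The worst scanner matters once the site is also hidden from an observer who knows the label. That leakage is $\ell=I(Y,Z;S)$, which equals $I(Z;S\mid Y)$ when $Y$ and $S$ are independent. Limiting it has the effect of capping all sites at a common level. Write $\mathbf I\wedge t$ for the vector with entries $\min\{I_s,t\}$.

\textbf{Proposition 4:} Assume the hypotheses of any one part of Proposition 2 or 3, and let $M$ be the mean in that part. Suppose that $\ell\le\varepsilon$. Let $\tau$ be the largest $t\in[\min_sI_s,\max_sI_s]$ such that
\[
\Gamma(t):=\sum_s\pi_s\min\{I_s,t\}-M(\mathbf I\wedge t)\le\varepsilon.
\]
Then
\[
I(Y;Z)-I(Z;S)\le M(\mathbf I\wedge\tau),\qquad I(Y;Z,S)\le\sum_s\pi_s\min\{I_s,\tau\}.
\]
When $M=C$ and labels are balanced, both bounds are attained for every $\varepsilon\ge0$, with $I(Z;S)=I(Y;S)=0$.

\textbf{Proof:} Write $M(\mathbf u)=g^{-1}(\sum_s\pi_sg(u_s))$ with $g$ increasing and strictly concave. For Proposition 2(a), use the $g$ constructed there, whose mean agrees with $C$ at $\mathbf I\wedge t$ whenever $t\ge\min_sI_s$. By \eqref{id} and \eqref{jensen}, or by \eqref{gap}, or by \eqref{gap2}, there is a vector $\mathbf U$ with
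\[
\mathbf J\le\mathbf U\le\mathbf I,\qquad \bar U-M(\mathbf U)\le\ell.
\]
If $\bar U=0$ the bounds are immediate. Otherwise choose $t\in(0,\max_sI_s]$ with $\sum_s\pi_s\min\{I_s,t\}=\bar U$, and let $\mu$ be the left derivative of $g$ at $t$. The concave function $g(u)-\mu u$ is maximal at $t$, so on $[0,I_s]$ it is maximal at $\min\{I_s,t\}$. Averaging over sites gives $M(\mathbf U)\le M(\mathbf I\wedge t)$.

Hence $\Gamma(t)\le\varepsilon$, and so $t\le\tau$. The two bounds follow from $\bar J-\ell\le M(\mathbf U)$ and $\bar J\le\bar U$.

For equality, let $Z$ come from symmetric scanners of accuracies $c^{-1}(\min\{I_s,\tau\})$, with images padded as in Proposition 1. By \eqref{id}, the leakage is $\Gamma(\tau)\le\varepsilon$. \done

At $\varepsilon=0$, strict concavity forces $\tau=\min_sI_s$. We recover \eqref{mg} under the hypothesis that its proof requires. Through Proposition 3(b), this quantitative version applies to every finite label distribution and every set of scanners. When $M=C$ and labels are balanced, the second bound is the exact upper envelope, given $\mathbf I$, of the redundancy bottleneck curves of \cite{kolchinsky}.

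\subsection{Cases with Dependent Site and Label}

The minimum bound does not extend to correlated labels, even under both kinds of invariance. In our counterexample, take the pair $(Y,S)$ as the label. Then $Z$ is independent of $S$, both marginally and given the label. It carries $\frac12\log2$ nats about the label, while the second site supplies none.

The mean scanner bound does extend, and it has a convenient form in terms of entropy. In this subsection $m$ is the number of classes, balanced or not. Let $F(\xi)=h(\xi)+\xi\log(m-1)$ on $[0,1-1/m]$ be the function in Fano's inequality. Put $H_s=H(Y\mid X,S=s)$ and $\xi_s=F^{-1}(H_s)$.

\textbf{Proposition 5:} For any joint law of $(Y,S)$,
\[
H(Y\mid Z)+I(Z;S)\ge F\Big(\sum_s\pi_s\xi_s\Big)
\]
in each of the following cases: (i) $Y$ is binary; (ii) every $\xi_s\le e^{-2}(1-1/m)$; (iii) $I(Z;S)=0$ and every $H_s\le\log m-1$. Given $\pi$ and the $H_s$, equality is attained with $I(Z;S)=0$ and any prescribed value of $I(Y;S)$ in $[0,\Delta]$, where $\Delta=F(\bar\xi)-\bar H$.

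\textbf{Proof:} Take the reference $\rho$ to be uniform. Then $J(Q)=\log m-H(Y\mid Z)$, $I_s=\log m-H_s$ and $c(1-\xi)=\log m-F(\xi)$. The inequality is the bound on $J(Q)$ proved in Propositions 2(a) and 3(a).

For equality, draw $X=Z$ from the label set independently of $S$. Let $Y=Z$ with probability $1-\xi_S$, and otherwise let $Y$ be a uniformly chosen other label. Then $H(Y\mid X,S=s)=H_s$ and $H(Y\mid Z)=F(\bar\xi)$. As the law of $Z$ moves from uniform to a point mass, $I(Y;S)$ moves continuously from $0$ to $\Delta$. \done

In this notation \eqref{old} reads $H(Y\mid Z)+I(Z;S)\ge\bar H+I(Y;S)$. Proposition 5 improves on it exactly when $I(Y;S)<\Delta$, and it is optimal throughout that range.

\section{Implications and Limitations}

Consider a balanced binary task at two equally large sites, with equivalent accuracies $99\%$ and $60\%$. The worst scanner bound predicts a ceiling of $0.020$ nats, and the chain rule allows $0.329$. The true ceiling is $0.186$ nats. Under marginal invariance a poor scanner lowers the ceiling according to its share of the data, so a small poor site need not spoil a study. Under invariance given the label, the same site caps the whole study, however small it is. Proposition 4 describes the passage between these two situations.

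Our sharpness statements concern what can be deduced from the site weights and per-site informations. A particular set of scanners may fall well short of the ceiling. For a fixed unbalanced label distribution we have determined the best power mean, but we do not claim that $B_\delta$ is attained. With three or more classes, outside the ranges of Propositions 2(a) and 3(a), the exact ceiling remains the finite optimization of Proposition 1. The best value of $1/(1-r)$ in Proposition 3(b) is determined, for balanced labels, only up to an additive $2$.

\subsection*{Broader Impacts}

An invariant predictor can do well on pooled data while guessing at random for the patients of one site, as in our counterexample. Harmonized models should therefore also be evaluated site by site.

\end{document}
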